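\documentclass[a4paper,fleqn]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\prob}[2]{\mathcal{P}_{#1}(#2)}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\Until}{\mathbin{\mathbf{U}}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\tp}{\mathrm{tp}}

\begin{document}

\title{A Zero-One Law for Approximating Probabilities\\ in PCTL and Robust PCTL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over countable Markov chains, every Borel path property obeys a zero-one law:
either PCTL formulas determine its probability to any prescribed precision, or no
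formula tells probability near one from probability near zero, not even with
robust operators or fixed points. The first case occurs exactly for the
properties accepted by partially ordered deterministic automata with a Muller
condition on letters, and recognizing it is \textsc{PSpace}-complete for LTL.
Over finite chains, the law holds for PCTL and robust PCTL and all
$\omega$-regular properties. There, the same criterion applies to those that are
Boolean combinations of safety properties or lie in the eventually-always
fragment of LTL. Finally, given two atomic propositions, no extension of PCTL by
finitely many LTL modalities approximates all of LTL.
\end{abstract}

\section{Introduction}

A requirement on a probabilistic system often bounds the probability of a
linear-time property. For example, $\prob{\ge .99}{\Box(q \rightarrow \Diamond p)}$
demands that, with probability at least $.99$, every request~$q$ is followed by a
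response~$p$. This formula belongs to PCTL$^*$~\cite{pctlstar}. The logic
PCTL~\cite{pctl} admits only one temporal operator below each probabilistic
operator, and in return it can be model-checked in polynomial time.

Zimmermann~\cite{zimmermann} equipped both logics with the five-valued robust
semantics of Tabuada and Neider~\cite{rltl}, obtaining rPCTL and rPCTL$^*$.
Model-checking rPCTL is still polynomial, although its truth values refer to
probabilities of nested formulas such as $\Diamond\Box p$ and $\Box\Diamond p$.
He singled out the expressiveness of rPCTL relative to PCTL as the main question
for future work. Behind this question lies a more basic one: how much do such
logics know about the probabilities of linear-time properties?

Logical equivalence is too strict a yardstick to answer it. The author of the
requirement above would probably be content with a formula that holds whenever the
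probability is at least $.99$ and fails whenever it is at most $.98$. With such a
tolerance, nesting probabilistic operators becomes useful. For instance, the
probability of $\Next\Next p$ is the average, over all successors, of the
probability of $\Next p$. A PCTL formula can sort the successors into finitely many
groups according to the latter value and then estimate the weight of each group.
So, PCTL determines the probability of $\Next\Next p$ up to any fixed error. We
call such a property \emph{approximable}. At the other extreme, a property is
\emph{invisible} if there is no $\epsilon>0$ for which some formula separates the
chains where it has probability at least $1-\epsilon$ from those where it has
probability at most $\epsilon$.

Our main result is that nothing lies between these extremes. Over countable Markov
chains, a Borel property is approximable in PCTL if it is \emph{ordered}, i.e.,
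accepted by a deterministic automaton whose only cycles are self-loops and whose
acceptance depends on the last state and the letters seen infinitely often. Every
other Borel property is invisible. It stays invisible if PCTL is extended by the
robust operators, step bounds, fixed points, and quantification over sets of
states. Whether an LTL formula defines an ordered property is
\textsc{PSpace}-complete.

The two running examples of~\cite{zimmermann} fall on different sides. For the
robust assume-guarantee specification, PCTL approximates the probability of every
truth value. The request-response property is invisible, already over chains with
three states, while its three nontrivial robust relaxations are approximable.

Over finite chains, we prove the zero-one law for PCTL and rPCTL and all
$\omega$-regular properties. Here, the thresholds $0$ and $1$ can inspect bottom
components, which makes some further properties approximable. The dividing line
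is again orderedness if these two thresholds are disallowed, or if the property is
a Boolean combination of safety properties, or if it is definable using only
$\Diamond$ and $\Box$. For the remaining properties we give a characterization,
but no decision procedure.

Lastly, we ask whether further modalities help. We prove a transfer theorem that
turns inexpressibility in a fragment of LTL into invisibility for the
corresponding fragment of PCTL$^*$, over finite chains and with unrestricted
nesting of probabilistic operators. Hence, no finite set of LTL modalities
suffices to approximate all of LTL. Our invisibility results assume that there is
no fixed lower bound on the positive transition probabilities.

\section{Preliminaries}

Let $AP$ be a finite set of atomic propositions and $\Sigma = 2^{AP}$. We identify
subsets of $\Sigma$ with propositional formulas. A \emph{property} is a Borel set
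$L \subseteq \Sigma^\omega$, and a \emph{safety property} is a closed one. We write
$\Inf(z)$ for the set of letters occurring infinitely often in the word $z$.

We use the following facts about $\omega$-regular languages~\cite{perrinpin}. They
are exactly the languages definable in monadic second-order logic. Each nonempty
one contains an ultimately periodic word. Each $\omega$-regular $L$ has finitely
many \emph{residuals} $u^{-1}L = \{z \mid uz \in L\}$. Finally, for each such $L$
there is a morphism $h$ from $\Sigma^*$ to a finite monoid that \emph{recognizes}
$L$: membership of a product $u_0u_1\cdots$ of nonempty words in $L$ depends only
on the sequence $h(u_0), h(u_1), \ldots$

\paragraph{Markov chains.}
A discrete-time Markov chain (DTMC) $\M = (S, s_I, \delta, \ell)$ has a countable,
possibly finite, set $S$ of states, an initial state $s_I$, transition
probabilities $\delta(s,s')$, and a labeling $\ell\colon S \to \Sigma$. Its
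\emph{edges} are the pairs $(s,s')$ with $\delta(s,s')>0$. The \emph{trace} of a
path is its sequence of labels. We write $\mu_s$ for the usual measure on paths
starting in $s$, $\mu_s(L)$ for the probability that the trace is in $L$, and
$\mu_\M(L)$ for $\mu_{s_I}(L)$. L\'evy's zero-one law~\cite[Chapter~14]{williams}
states that the conditional probability of an event, given the first $n$ states,
converges almost surely to the indicator of the event. In a finite DTMC, almost
every path enters a bottom strongly connected component (BSCC) and visits all its
states infinitely often~\cite[Chapter~10]{bk}.

\paragraph{Logics.}
The formulas of PCTL are given by
\[
\phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid \prob{\sim\lambda}{\Next\phi}
\mid \prob{\sim\lambda}{\phi\Until\phi},
\]
where $p\in AP$, ${\sim}\in\{<,\le,=,\ge,>\}$, and the \emph{threshold}
$\lambda\in[0,1]$ is rational. A state $s$ satisfies $\prob{\sim\lambda}{\Phi}$ if
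$\mu_s(\Phi)\sim\lambda$, and a DTMC satisfies a formula if its initial state does.
The operators $\Diamond$ and $\Box$ are derived as usual. A formula is
\emph{interior} if none of its thresholds is $0$ or $1$.

An rPCTL formula takes one of the values
$1111\succ 0111\succ 0011\succ 0001\succ 0000$ at each state. To compare logics, we
regard rPCTL as the two-valued logic of all Boolean combinations of statements
``the value of $\phi$ is at least $t$''. All we need from the definition
in~\cite{zimmermann} is that these statements are built from atomic propositions
by Boolean connectives and operators $\prob{\sim\lambda}{\Phi}$, where $\Phi$ is one of
\begin{equation}\label{eq:robust}
\Next\psi,\quad \psi\Until\psi',\quad \neg(\psi\Until\psi'),\quad
\Diamond\Box\psi\vee\Diamond\psi',\quad \Box\Diamond\psi\vee\Diamond\psi'.
\end{equation}
In a finite DTMC, $\Diamond\Box\psi$ coincides almost surely with
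$\Diamond\prob{=1}{\Box\psi}$, and $\Box\Diamond\psi$ with
$\Diamond\prob{=1}{\Box\prob{=1}{\Diamond\psi}}$. This is the standard BSCC
argument~\cite[Chapter~10]{bk}. So, over finite DTMCs, every rPCTL statement is
equivalent to a PCTL formula.

LTL formulas are built using $\neg$, $\wedge$, $\Next$, and $\Until$. Given a
finite set $\Gamma$ of LTL formulas that is closed under subformulas, the
\emph{type} $\tp(z)$ of $z\in\Sigma^\omega$ is the set of formulas in $\Gamma$ that
$z$ satisfies. The following is folklore.

\begin{lemma}\label{lem:types}
The type $\tp(az)$ is determined by the letter $a$ and $\tp(z)$. Moreover,
$\tp(v^kz)=\tp(v^{|\Gamma|}z)$ for all $v\in\Sigma^*$ and $k\ge|\Gamma|$.
\end{lemma}

\begin{proof}
The first claim follows from the expansion law for until. For the second one, let
$v$ be nonempty and list $\Gamma$ as $\psi_1,\psi_2,\ldots$ with subformulas
first. The truth of $\psi_i$ on $vz$ is a function of the truth of
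$\psi_1,\ldots,\psi_i$ on $z$, which is monotone in the last argument. Assume that
the truth of $\psi_1,\ldots,\psi_{i-1}$ on $v^kz$ is constant for $k\ge i-1$. From
then on, the truth of $\psi_i$ evolves by a fixed monotone map on $\{0,1\}$. Such a
map is idempotent, so the truth of $\psi_i$ is constant for $k\ge i$.
\end{proof}

\paragraph{Approximation.}
Fix a logic and a class of DTMCs, and let $0<\alpha<\beta<1$. A formula
\emph{$(\alpha,\beta)$-separates} $L$ if it is satisfied by every $\M$ in the class
with $\mu_\M(L)\ge\beta$ and by none with $\mu_\M(L)\le\alpha$. The property $L$ is
\emph{approximable} if such a formula exists for all $\alpha$ and $\beta$. It is
\emph{invisible} if such a formula exists for no $\alpha$ and $\beta$.

\section{Approximation in PCTL and Robust PCTL}

In this section, we prove the zero-one law. We begin with the class of properties
that forms the dividing line.

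An \emph{ordered automaton} is a complete deterministic automaton with a finite,
partially ordered set of states whose transitions satisfy $q\cdot a\le q$, together
with a family $F_q$ of sets of letters for each state $q$. The run on an infinite
word $z$ eventually stays in some state $q$, and $z$ is accepted if
$\Inf(z)\in F_q$. A property is \emph{ordered} if it is accepted by an ordered
automaton. On finite words, automata of this shape accept the
$\mathcal{R}$-trivial languages~\cite{bf}.

The ordered properties are exactly those definable in the LTL fragment
\[
\Phi ::= B \mid \Diamond\Box B \mid \neg\Phi \mid \Phi\wedge\Phi \mid \Next\Phi
\mid B\Until(\neg B\wedge\Phi) \qquad (B\subseteq\Sigma).
\]
Indeed, the first two cases have obvious automata, Boolean connectives are handled
by products and by complementing the $F_q$, and the last two cases need one new
initial state. Conversely, if $B$ is the set of letters on which $q$ loops, then
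the language of $q$ is defined by
$\Phi_q = \big(B\Until(\neg B\wedge\bigvee_{a\notin B}(a\wedge\Next\Phi_{q\cdot a}))\big)
\vee(\neg(B\Until\neg B)\wedge\Theta_q)$, where $\Theta_q$ expresses $\Inf\in F_q$
as a Boolean combination of formulas $\Diamond\Box C$.

\begin{example}\label{ex:robust}
The four bits of the robust formula $\boxdot a$ are $\Box a$, $\Diamond\Box a$,
$\Box\Diamond a$, and $\Diamond a$. The set of words on which the robust
implication $\boxdot a\rightarrow\boxdot g$ has a given value is a Boolean
combination of these and the corresponding formulas for $g$. Hence, it is ordered.

The four bits of the robust version of $\Box(q\rightarrow\Diamond p)$ are
equivalent to
\[
\Box(q\rightarrow\Diamond p),\qquad \Box\Diamond q\rightarrow\Box\Diamond p,\qquad
\Box\Diamond(q\rightarrow p),\qquad \Diamond(q\rightarrow p).
\]
The last three are ordered. We will see in Example~\ref{ex:response} that the
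first one is invisible.
\end{example}

For a residual $R$ of $L$, let $\Sigma_R=\{a\in\Sigma\mid a^{-1}R=R\}$. Adding or
removing a prefix from $\Sigma_R^*$ does not affect membership in $R$. Consider the
following conditions on $L$.
\begin{description}
\item[(C1)] If $(uxy)^{-1}L=u^{-1}L$, then $(ux)^{-1}L=u^{-1}L$.
\item[(C2)] If $R$ is a residual and $v,w\in\Sigma_R^+$ contain the same letters,
then $v^\omega\in R$ iff $w^\omega\in R$.
\end{description}
Condition (C1) says that reachability is a partial order on the residuals.

\begin{lemma}\label{lem:structure}
An $\omega$-regular property is ordered iff it satisfies (C1) and (C2). In this
case, for each residual $R$, membership of $z\in\Sigma_R^\omega$ in $R$ depends
only on $\Inf(z)$.
\end{lemma}

\begin{proof}
Let $L$ be accepted by an ordered automaton with $n$ states. While it reads $v^n$,
some copy of $v$ causes no change of state. So, after $v^n$ it is in a state that
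loops on all letters of $v$. If $(uxy)^{-1}L=u^{-1}L$, we obtain
$u^{-1}L=(u(xy)^n)^{-1}L=(u(xy)^nx)^{-1}L=(ux)^{-1}L$, which is (C1). In (C2), we
have $R=u^{-1}L=(uv^n)^{-1}L$ for some $u$. The state reached by $uv^n$ loops on the
letters of $v$, so it accepts $v^\omega$ iff it accepts $w^\omega$.

Now assume (C1) and (C2). If the $\omega$-regular set
$\{z\in\Sigma_R^\omega\mid\Inf(z)=B\}$ met both $R$ and its complement, it would
contain words $v'v^\omega\in R$ and $w'w^\omega\notin R$. Removing $v'$ and $w'$
contradicts (C2). This proves the last claim and supplies the families $F_R$ that
turn the automaton of residuals into an ordered automaton for $L$.
\end{proof}

\subsection{Approximability}

It is convenient to work with real-valued functions. Fix a class of DTMCs and
either PCTL or its interior fragment. A \emph{quantity} is a bounded real function
on the states of all DTMCs in the class. We write $[\phi]$ for the indicator of a
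formula $\phi$. A quantity is \emph{estimable} if it is a uniform limit of finite
linear combinations of such indicators.

The estimable quantities form a vector space that is closed under uniform limits
and under multiplication by indicators. If $\Phi$ is $\Next\phi$ or
$\phi\Until\psi$, then $s\mapsto\mu_s(\Phi)$ is estimable, as it is within $1/k$ of
$\frac1k\sum_{i=1}^{k-1}[\prob{\ge i/k}{\Phi}]$. Our first lemma reduces
approximability to the paths that never leave a residual.

\begin{lemma}\label{lem:recursion}
Let $L$ be $\omega$-regular and satisfy (C1). If
$t_R(s)=\mu_s(R\cap\Sigma_R^\omega)$ is estimable for every residual $R$, then $L$
is approximable.
\end{lemma}

\begin{proof}
For a quantity $f$, let $(Xf)(s)=\sum_{s'}\delta(s,s')f(s')$. For
$B\subseteq\Sigma$, let $(E_Bf)(s)$ be the expected value of $f$ at the first state
with a label outside $B$ on a path from $s$. Paths without such a state contribute
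$0$. The operators $X$ and $E_B$ are linear and do not increase the supremum norm.
They map $[\phi]$ to the probability of $\Next\phi$ and of
$B\Until(\neg B\wedge\phi)$, respectively. Hence, they preserve estimability.

Let $f_R(s)=\mu_s(R)$. Splitting paths at their first label outside $\Sigma_R$ and
applying the strong Markov property yields
\[
f_R = t_R + E_{\Sigma_R}\Big(\sum\nolimits_{a\notin\Sigma_R}[a]\cdot Xf_{a^{-1}R}\Big).
\]
By (C1), this recursion is well-founded. Thus, $f_L$ is estimable. Pick a linear
combination $g$ of indicators with $|f_L-g|\le(\beta-\alpha)/3$. The condition
$g\ge(\alpha+\beta)/2$ is a Boolean combination of the formulas occurring in $g$,
and it $(\alpha,\beta)$-separates $L$.
\end{proof}

Infinite DTMCs need not have BSCCs. We use L\'evy's law in their place.

\begin{lemma}\label{lem:upper}
Every ordered property is approximable in interior PCTL over all DTMCs.
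\end{lemma}

\begin{proof}
Let $R$ be a residual and $B=\Sigma_R$. By Lemma~\ref{lem:structure}, $t_R$ is a sum
of probabilities of sets $\{z\in B^\omega\mid\Inf(z)=D\}$ with $D\subseteq B$. By
inclusion-exclusion, such a set has probability
$\sum_{C\subseteq D}(-1)^{|D\setminus C|}\mu_s(B^*C^\omega)$. So, by
Lemma~\ref{lem:recursion}, it suffices to show that $\mu_s(B^*C^\omega)$ is
estimable for $C\subseteq B$. Given a rational $\epsilon\in(0,1)$, let
$\psi=\prob{\ge1-\epsilon}{\Box C}$. Estimability follows from
\[
(1-\epsilon)\,\mu_s(B\Until\psi)\;\le\;\mu_s(B^*C^\omega)\;\le\;\mu_s(B\Until\psi).
\]
The first inequality is the strong Markov property at the first state satisfying
$\psi$. For the second one, fix $k$ and consider the event that all labels from
position $k$ on are in $C$. For a path $s_0s_1\cdots$ in this event and $n\ge k$,
the conditional probability of the event given $s_0\cdots s_n$ is
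$\mu_{s_n}(\Box C)$. By L\'evy's law, it tends to $1$ on almost all such paths.
Hence, almost every path with a trace in $B^*C^\omega$ visits a state satisfying
$\psi$. As all its labels are in $B$, it satisfies $B\Until\psi$.
\end{proof}

\subsection{Invisibility}

We prove invisibility for a much larger logic, which we call xPCTL. Its formulas
are given by
\[
\phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid \exists p.\,\phi \mid
\prob{\sim\lambda}{\A(\phi_1,\ldots,\phi_k)}.
\]
Here, $\A$ is an ordered automaton over $\{0,1\}^k$, which reads the truth values
of $\phi_1,\ldots,\phi_k$ along a path. The formula $\exists p.\,\phi$ binds a fresh
proposition $p$. It holds at $s$ if $\phi$ holds at $s$ for some interpretation of
$p$ by a set of states. The path formulas in~\eqref{eq:robust} have ordered
automata with at most four states, so xPCTL subsumes PCTL and rPCTL. Step-bounded
until is ordered as well. Furthermore, if $\phi$ is monotone in $p$, then its
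greatest fixed point is defined by
$\exists p.\,(p\wedge\prob{=1}{\Box(p\rightarrow\phi)})$.

The weakness of all these operators is the same. When a path runs through a cycle
many times before leaving it, they can observe where the path goes, but not from
where it left.

To make this precise, define a \emph{track} to be a countable set of labeled states
that is partitioned into \emph{segments}. Each segment has an entry state and a
successor segment. A segment is either a \emph{stop}, which is a single state, or a
\emph{loop}, which is a finite, cyclically ordered set of states. No loop is its own
successor. An \emph{$\eta$-chain} on the track is a DTMC with these states and
labels such that
\begin{itemize}
\item a stop moves to the entry of its successor segment with probability one,
\item a state of a loop moves to the entry of the successor segment with some
\emph{exit probability} of at most $\eta$, and otherwise to the next state of the
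loop, and
\item each loop has a state with a positive exit probability.
\end{itemize}

\begin{lemma}\label{lem:tracks}
Let $\phi$ be an xPCTL formula whose automata have at most $n$ states and whose
thresholds lie in $\{0,1\}\cup[\gamma,1-\gamma]$, where $0<\gamma\le 1/2$. Consider
two $\eta$-chains on a track whose loops have at most $m$ states, where
$\eta\le\gamma/(nm)$. If the chains have the same edges, or if $\phi$ is interior,
then $\phi$ holds at the same states in both.
\end{lemma}

\begin{proof}
Fix an ordered automaton with at most $n$ states and an arbitrary coloring of the
track by its letters. Let $B_q$ be the set of colors on which the automaton state
$q$ loops. In a given $\eta$-chain, let $P(s,q)$ be the probability that the colors
of a path from $s$ are accepted from $q$.

The \emph{itinerary} of $s$ lists the segment of $s$ once, starting at $s$, then the
successor segment once, starting at its entry, and so on. Let $I(s)$ be the set of
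colors occurring infinitely often in it. Both depend only on the colored track.
Almost every path from $s$ passes through the same sequence of segments and spends
a finite time in each. Each pass through a loop visits all its states with
probability at least $1-m\eta\ge1/2$, independently of the other passes. So, by the
Borel--Cantelli lemma, the set of colors seen infinitely often is almost surely
$I(s)$.

First, we show that there is a bit $b(s,q)$, depending only on the automaton and
the colored track, such that
\begin{equation}\label{eq:bit}
|P(s,q)-b(s,q)|\le d(q)\,m\eta,
\end{equation}
where $d(q)$ is the number of automaton states strictly below $q$. We use induction
over $d(q)$. If all colors of the itinerary of $s$ are in $B_q$, then $P(s,q)$ is
$1$ if $I(s)\in F_q$ and $0$ otherwise, and we let $b(s,q)$ be this value.
Otherwise, let $s'$ be the first state of the itinerary with a color $a\notin B_q$.
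Let $s''$ be the next state of its loop or, if $s'$ is a stop, its only successor.
Almost surely, the path gets to the segment of $s'$ (or starts there) without having
seen a color outside $B_q$ before. With probability at least $1-m\eta$, it then
proceeds to $s'$ and on to $s''$ without taking an exit. Hence,
$|P(s,q)-P(s'',q\cdot a)|\le m\eta$, and we put $b(s,q)=b(s'',q\cdot a)$.

Second, we show that the edges determine whether $P(s,q)>0$. We claim that this
holds iff there is a finite path $s=s_0,\ldots,s_k$ such that the state $q'$ reached
from $q$ by the colors of $s_0,\ldots,s_{k-1}$ satisfies $I(s)\in F_{q'}$ and loops on
all colors of the itinerary of $s_k$. If there is such a path, then almost all its
continuations are accepted, as $I(s_k)=I(s)$. Conversely, on almost every path the
run ends in a state $q'$ with $I(s)\subseteq B_{q'}$, and from some point on the
itinerary of the current state has only colors from $I(s)$. So, almost every
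accepted path has a prefix as required. By complementing the automaton, the edges
also determine whether $P(s,q)<1$.

The error in~\eqref{eq:bit} is less than $\gamma$. Thus, comparing $P(s,q)$ with a
threshold in $[\gamma,1-\gamma]$ has the same outcome in both chains. If they have
the same edges, this is also true for the thresholds $0$ and $1$. As the coloring
was arbitrary, the lemma follows by induction over $\phi$, carried out
simultaneously for all interpretations of the propositions.
\end{proof}

\begin{example}\label{ex:response}
Consider a loop of two states labeled $\{q\}$ and $\{p\}$, followed by an absorbing
state labeled $\emptyset$. Up to a null set, $\Box(q\rightarrow\Diamond p)$ holds iff
the loop is left from the second state. With exit probabilities $\eta^2$ and $\eta$,
this has probability at least $1-\eta$. With the two values swapped, it has
probability at most $\eta$. By Lemma~\ref{lem:tracks}, the property is invisible to
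xPCTL. For $\eta=1/1000$, no rPCTL formula whose thresholds are whole percentages
distinguishes the two chains, regardless of its size.
\end{example}

Next, we show that every violation of (C1) or (C2) can be hidden in the choice of an
exit.

\begin{lemma}\label{lem:c1}
An $\omega$-regular property $L$ that violates (C1) is invisible to xPCTL over
finite DTMCs.
\end{lemma}

\begin{proof}
Let $(uxy)^{-1}L=u^{-1}L\neq(ux)^{-1}L$. Then $x$ and $y$ are nonempty, and some
ultimately periodic word $z$ is in exactly one of the two residuals. Thus, $L$
contains all words of one of the sets $u(xy)^*xz$ and $u(xy)^*z$, and no word of the
other one.

Take the finite track that consists of stops spelling $u$, a loop spelling $xy$, and
a lasso of stops spelling $z$, and start in its first state. Give exit probability
$e$ to the last position of $x$, $e'$ to the last position of $y$, and $0$ to the
other states of the loop. The trace is in $u(xy)^*xz$ with probability
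$e/(e+e'-ee')$, and in $u(xy)^*z$ with the remaining probability. This value is at
least $1-\eta$ for $(e,e')=(\eta,\eta^2)$ and at most $\eta$ for
$(e,e')=(\eta^2,\eta)$. The two chains have the same edges. Given $\phi$, $\alpha$,
and $\beta$, choose a rational $\eta\le\min(\alpha,1-\beta)$ that is small enough
for Lemma~\ref{lem:tracks}. Then the chains agree on $\phi$, so $\phi$ does not
$(\alpha,\beta)$-separate $L$.
\end{proof}

\begin{lemma}\label{lem:c2}
An $\omega$-regular property $L$ that violates (C2) is invisible to xPCTL over all
DTMCs, and invisible to interior xPCTL over finite DTMCs.
\end{lemma}

\begin{proof}
Let $R=u^{-1}L$, and let $v,w\in\Sigma_R^+$ contain the same letters, with
$v^\omega\in R$ and $w^\omega\notin R$. Let $h$ recognize $R$, and pick $N\ge1$ such
that $h(v^N)$ and $h(w^N)$ are idempotent. For a nonempty word $y$, put $\tau(y)=1$
if $y^\omega\in R$ and $\tau(y)=0$ otherwise.

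We claim that there are $c\in\{v^N,w^N\}$, nonempty prefixes $x$ and $x'$ of $c$, and
a finite word $z$ with $\tau(cxz)=1$ and $\tau(cx'z)=0$. Assume not. As
$h(cc)=h(c)$, we then have $\tau(cxz)=\tau(cz)$ for both choices of $c$, every prefix
$x$ of $c$, and every $z$. For each letter $a$ of $c$, there is a prefix $xa$ of $c$,
and therefore
\[
\tau(caz)=\tau(cxaz)=\tau(cz).
\]
Deleting letters one at a time yields $\tau(v^Nw^N)=\tau(v^N)=1$ and
$\tau(w^Nv^N)=\tau(w^N)=0$. But $(v^Nw^N)^\omega=v^N(w^Nv^N)^\omega$ and
$v^N\in\Sigma_R^*$, a contradiction.

A \emph{block} consists of stops spelling $c$, a loop spelling $c$, and stops
spelling $z$. Exits are allowed only at the last positions of $x$ and of $x'$ in the
loop. If a path leaves at $x$, the word it produces in the block has the same image
under $h$ as $cxz$, and likewise for $x'$. Take the track that consists of stops
spelling $u$, followed by blocks $1,2,3,\ldots$ If a path always leaves at $x$, its
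trace is in $L$. If it always leaves at $x'$, its trace is not in $L$.

In the first chain, the exit probabilities in block $i$ are $\eta$ at $x$ and
$2^{-i}\eta^2$ at $x'$. In the second one, they are swapped. The less likely exit of
block $i$ is taken with probability at most $2^{-i}\eta$. So, $L$ has probability at
least $1-\eta$ in the first chain and at most $\eta$ in the second one. The chains
have the same edges, and we conclude as in Lemma~\ref{lem:c1}.

For the second statement, use a single block whose end leads back to its beginning.
The exit probabilities are $\eta$ at $x$ and $0$ at $x'$, or vice versa. Then $L$ has
probability $1$ and $0$, respectively. By Lemma~\ref{lem:tracks}, an interior
formula does not distinguish these finite chains if $\eta$ is small enough.
\end{proof}

We now have all parts of the zero-one law.

\begin{theorem}\label{thm:countable}
Let $L\subseteq\Sigma^\omega$ be a Borel set. Over the class of all countable DTMCs,
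$L$ is approximable in interior PCTL if it is ordered, and $L$ is invisible to xPCTL
otherwise. In particular, PCTL, rPCTL, and xPCTL approximate the same properties
over this class.
\end{theorem}

\begin{proof}
If $L$ is ordered, apply Lemma~\ref{lem:upper}. If $L$ is $\omega$-regular but not
ordered, apply Lemmas~\ref{lem:structure}, \ref{lem:c1}, and~\ref{lem:c2}. It remains
to show that $L$ is $\omega$-regular whenever some xPCTL formula $\phi$
$(\alpha,\beta)$-separates it. For $z\in\Sigma^\omega$, let $\M_z$ be the DTMC that
consists of a single infinite path with trace $z$. Then $z\in L$ iff $\M_z$ satisfies
$\phi$. In $\M_z$, each path formula has probability $1$ or $0$, depending on whether
the unique path satisfies it. So, $\phi$ translates inductively into a monadic
second-order formula over $z$, and $L$ is $\omega$-regular. The last statement
follows, as rPCTL subsumes PCTL~\cite{zimmermann}.
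\end{proof}

\subsection{Finite Markov Chains}

Over finite DTMCs, (C2) is no longer necessary for approximability. For example,
$\Box\Diamond(p\wedge\Next p)$ violates (C2). But in a finite DTMC, it coincides
almost surely with $\Box\Diamond(p\wedge\prob{>0}{\Next p})$, whose probability PCTL
can compare with any threshold. Nevertheless, the zero-one law persists, with (C2)
replaced by the following condition.
\begin{description}
\item[(C3)] For every residual $R$, there is a PCTL formula $\theta_R$ that, in every
finite strongly connected DTMC with labels from $\Sigma_R$, holds exactly at the
states $s$ with $\mu_s(R)=1$.
\end{description}

\begin{theorem}\label{thm:finite}
Let $L$ be $\omega$-regular. The following holds over finite DTMCs.
\begin{enumerate}
\item If $L$ satisfies (C1) and (C3), then it is approximable in PCTL. Otherwise, it
is invisible to PCTL and to rPCTL.
\item If $L$ is ordered, then it is approximable in interior PCTL. Otherwise, it is
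invisible to interior xPCTL.
\item Let $L$ be a Boolean combination of safety properties, or be defined by an LTL
formula whose only temporal operators are $\Diamond$ and $\Box$. If $L$ is not
ordered, then it is invisible to xPCTL.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $R$ be a residual and $D$ a finite strongly connected DTMC with labels from
$\Sigma_R$. On $D$, we have $\mu_s(R)=\sum_{s'}\delta(s,s')\mu_{s'}(R)$. Considering a
state with the maximal value shows that $\mu_s(R)$ is constant on $D$. This constant
is also the conditional probability of $R$ given any finite path. So, by L\'evy's
law, it is $0$ or $1$. Call $D$ \emph{good} if it is $1$.

Assume (C1) and (C3). In every finite DTMC, we have
\[
\mu_s(R\cap\Sigma_R^\omega)=
\mu_s\big(\Sigma_R\Until\prob{=1}{\Box(\Sigma_R\wedge\theta_R)}\big),
\]
because both events coincide almost surely with the event that all labels are in
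$\Sigma_R$ and the path enters a good BSCC. Hence, $L$ is approximable by
Lemma~\ref{lem:recursion}.

Conversely, assume that a PCTL or rPCTL formula $\phi$ $(\alpha,\beta)$-separates
$L$. As the chains are finite, we may assume that $\phi$ is in PCTL.
Lemma~\ref{lem:c1} yields (C1). For (C3), we define for each letter $a$ and PCTL
formula $\psi$ a formula $\psi^a$ that holds at $s$ iff $\psi$ holds at a new state
that is labeled $a$ and moves to $s$ with probability one. Atomic propositions become
constants, and the translation commutes with Boolean connectives. Reading
$1\sim\lambda$ and $0\sim\lambda$ as truth constants, we put
\begin{align*}
\prob{\sim\lambda}{\Next\psi}^a &= \text{if $\psi$ then $1\sim\lambda$ else $0\sim\lambda$},\\
\prob{\sim\lambda}{\psi\Until\chi}^a &= \text{if $\chi^a$ then $1\sim\lambda$ else if
$\psi^a$ then $\prob{\sim\lambda}{\psi\Until\chi}$ else $0\sim\lambda$}.
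\end{align*}
For $R=(a_1\cdots a_k)^{-1}L$, let $\theta_R=(\cdots(\phi^{a_1})^{a_2}\cdots)^{a_k}$. It
holds at $s$ iff $\phi$ is satisfied by the DTMC that first produces $a_1\cdots a_k$
and then moves to $s$. In this DTMC, $L$ has probability $\mu_s(R)$. So, $\theta_R$
holds if $\mu_s(R)=1$ and fails if $\mu_s(R)=0$. By the first paragraph, this proves
(C3).

2. This follows from Lemmas~\ref{lem:structure}, \ref{lem:upper}, \ref{lem:c1},
and~\ref{lem:c2}.

3. By Lemmas~\ref{lem:structure} and~\ref{lem:c1}, it suffices to show that these
properties always satisfy (C2). In the first case, $R\cap\Sigma_R^\omega$ and
$\Sigma_R^\omega\setminus R$ are $G_\delta$ subsets of $\Sigma_R^\omega$. Each is dense
if it is nonempty, as it is closed under adding prefixes. By Baire's theorem, one of
them is empty. In the second case, let $v$ and $w$ contain the same letters. By
induction, the truth of a subformula at a position of $v^\omega$ or $w^\omega$ depends
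only on the letter at this position, and does so in the same way for both words. A
second induction shows that $uv^\omega$ and $uw^\omega$ agree on each subformula at the
positions of $u$. This gives (C2), as $R=u^{-1}L$ for some nonempty $u$ (append $v$ if
necessary).
\end{proof}

\subsection{Complexity}

The automaton of residuals of an LTL formula may be very large, but orderedness can
be checked without constructing it. In the following, $AP$ is part of the input.

\begin{theorem}\label{thm:pspace}
Deciding whether an LTL formula defines an ordered property is
\textsc{PSpace}-complete.
\end{theorem}

\begin{proof}
Let the formula define $L$ and have $m$ subformulas. By Lemma~\ref{lem:types}, we have
$(uv^m)^{-1}L=(uv^{m+1})^{-1}L$ for all $u$ and $v$. Call a pair $(v,w)$ of nonempty
words \emph{elementary} if it has the form $(xyy'x',xy'yx')$ or $(xyx',xyyx')$. Any two
nonempty words with the same letters are connected by a sequence of elementary pairs
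and their inverses. We claim that $L$ is ordered iff
\begin{enumerate}
\item[(a)] $u(xy)^mxz\in L \Leftrightarrow u(xy)^mz\in L$ for all $u,x,y$ and all
ultimately periodic $z$, and
\item[(b)] $uv^mw^\omega\in L\Leftrightarrow uv^\omega\in L$ for all $u$ and all
elementary pairs $(v,w)$.
\end{enumerate}
Assume (C1) and (C2). Applying (C1) to $u(xy)^m$ gives (a). The residual
$R=(uv^m)^{-1}L$ satisfies $v^{-1}R=R$, so $v\in\Sigma_R^+$ by (C1), and (C2) gives (b).
Conversely, if $(uxy)^{-1}L=u^{-1}L$, then (a) says that $(ux)^{-1}L$ and $u^{-1}L$
contain the same ultimately periodic words, so they are equal. Also, if $R=u^{-1}L$
and $v\in\Sigma_R^+$, then $(uv^m)^{-1}L=R$. So, (b) gives (C2) for elementary pairs,
and thus for all pairs.

A violation of (a) or (b) is a pair of ultimately periodic words whose prefixes and
periods are made up of $O(m)$ occurrences of a constant number of unknown finite
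words. Recall that an assignment of sets of subformulas to the positions of a word
yields the true types iff it obeys the update rule of Lemma~\ref{lem:types} and every
until formula it asserts is eventually fulfilled~\cite{sc}. The true types repeat
with the period of the word. So, we guess the types at all borders between
occurrences, with equal types at the two ends of each period. Then, we guess each
unknown word letter by letter from right to left, and verify the update rule in all
its occurrences in parallel. Meanwhile, we record which subformulas are asserted
somewhere in each period, which suffices to verify fulfillment. Finally, we check
that the periods are nonempty and that the two initial types disagree on the input
formula. This takes nondeterministic polynomial space, so the problem is in
\textsc{PSpace} by Savitch's theorem.

For hardness, we reduce from LTL unsatisfiability~\cite{sc}. Given $\Psi$, consider
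$\Psi\wedge\Box(q\rightarrow\Diamond p)$ with fresh $p$ and $q$. If $\Psi$ is
unsatisfiable, this defines the empty property, which is ordered. Otherwise, $\Psi$
has a model $uv^\omega$ in which $p$ and $q$ never hold. Obtain $x$ and $y$ from $v$ by
adding $q$ and $p$, respectively, to the first letter. Then (a) fails for
$z=v^\omega$.
\end{proof}

\section{Approximation in Fragments of PCTL\boldmath$^*$}

A single invisible LTL property can be made visible by adding it to PCTL as a new
modality. One might hope that a few such additions, together with nesting, take care
of all of LTL. In this section, we show that they do not.

Let $\F$ be a set of LTL formulas over variables that is closed under subformulas
and contains a variable. The logic PCTL$[\F]$ is the fragment of PCTL$^*$ built from
atomic propositions by Boolean connectives and the operators
$\prob{\sim\lambda}{\Phi(\phi_1,\ldots,\phi_k)}$, where $\Phi\in\F$ and the
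PCTL$[\F]$ formulas $\phi_i$ are substituted for its variables. An \emph{instance} of
$\F$ is an LTL formula obtained by substituting propositional formulas instead.

Fix $\Delta\subseteq\Sigma$ and two distinct letters
$\flat,\sharp\in\Sigma\setminus\Delta$. For $K\subseteq\Delta^*$, let
\[
L_K=\Sigma^*\,\flat\,K\,\sharp\,\Sigma^\omega .
\]
The next theorem says that PCTL$[\F]$ can only see $L_K$ if $K$ is definable without
any nesting of the modalities.

\begin{theorem}\label{thm:transfer}
If there is no Boolean combination $\Psi$ of instances of $\F$ with
$K=\{u\in\Delta^*\mid u\sharp^\omega\models\Psi\}$, then $L_K$ is invisible to
PCTL$[\F]$ over finite DTMCs.
\end{theorem}

\begin{proof}
Fix a PCTL$[\F]$ formula $\phi$ and $0<\alpha<\beta<1$. Choose one propositional
formula for each subset of $\Sigma$, substitute these in all possible ways into the
members of $\F$ used in $\phi$, and let $\Gamma$ be the set of subformulas of the
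results. This is a finite set of instances. By assumption, there are $u_1\in K$ and
$u_2\in\Delta^*\setminus K$ with $\tp(u_1\sharp^\omega)=\tp(u_2\sharp^\omega)$. We
construct DTMCs $\M_1$ and $\M_2$ such that the trace of $\M_i$ most likely ends in
$\flat u_i\sharp^\omega$, while the likely type of the trace from any state depends
only on the label of that state.

\emph{A random sequence of blocks.}
Let $x_0,\ldots,x_{r-1}$ list the prefixes of $u_1$ and $u_2$, without repetitions and
by nondecreasing length, so $x_0$ is empty. Fix $i\in\{1,2\}$ and define the blocks
$b_j=x_j\flat$ for $j<r$ and $b_r=u_i\sharp$. Let $N=|\Gamma|+1$, and let
$\rho\in(0,1)$ be a small rational number to be chosen later.

We keep counters $c=(c_0,\ldots,c_{r-1})\in\{0,\ldots,N\}^r$. Block $b_j$ is
\emph{enabled} if $c_0=\cdots=c_{j-1}=N$. In each round, we output an enabled block,
where $b_j$ is chosen with probability proportional to $\rho^j$. If $j<r$, we reset
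$c_0,\ldots,c_{j-1}$ to $0$ and replace $c_j$ by $\min(c_j+1,N)$. If $j=r$, we output
$\sharp$ forever. Choosing the largest enabled index $j<r$ increases
$(c_{r-1},\ldots,c_0)$ lexicographically. So, $b_r$ can be reached from every $c$, and
it is output almost surely.

Define $U_0=\{\epsilon\}$ and $U_{j+1}=(U_jb_j)^N(U_jb_j)^*U_j$ for $j<r$. If initially
$c_0=\cdots=c_{j-1}=0$, then the output before the first block of index at least $j$
is in $U_j$. This follows by induction over $j$: a block of index greater than $j$
must be preceded by at least $N$ blocks $b_j$, and each of these resets
$c_0,\ldots,c_{j-1}$. Hence, from $c=0$, every possible output that contains $b_r$ is
in $U_ru_i\sharp^\omega$.

Now, start from an arbitrary $c$. We claim that the output is in $U_ru_i\sharp^\omega$
with probability at least $1-rN\rho$. Keep a second vector $c'$, which starts at $0$
and is updated according to the same blocks. It suffices that every chosen block is
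also enabled for $c'$. Consider the first block $b_k$ that is not, and let $j<k$
satisfy $c'_j<N=c_j$. No earlier block has an index greater than $j$, as $c_j$ and
$c'_j$ would be equal from then on. So, $c'_j$ is the number of earlier blocks of
index $j$. Thus, one of the first $N$ blocks of index at least $j$ has an index
greater than $j$. Given the past, and given that a block has index at least $j$, its
index exceeds $j$ with probability at most $\rho$. The claim follows by a union bound.

Let $w_0=\epsilon$ and $w_{j+1}=(w_jb_j)^Nw_j$. By Lemma~\ref{lem:types} and induction
over $j$, we have $\tp(wz)=\tp(w_jz)$ for all $w\in U_j$ and $z\in\Sigma^\omega$. Hence,
all words in $U_ru_1\sharp^\omega\cup U_ru_2\sharp^\omega$ have the same type.

\emph{The chains.}
We generate the blocks letter by letter. There is an absorbing state labeled
$\sharp$. The other states are the pairs $(c,x_j)$ such that $j<r$ and $b_j$ is enabled
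for $c$. Such a state is labeled by the last letter of $x_j$, or by $\flat$ if $j=0$.
From it, we draw the next letter $a$ according to the distribution of blocks for $c$,
conditioned on $x_j$ being a prefix of the block. We move to $(c,x_ja)$ if
$a\in\Delta$, to the absorbing state if $a=\sharp$, and to $(\hat c,\epsilon)$ if
$a=\flat$, where $\hat c$ is $c$ updated for $b_j$. This is well-defined, as a block
with prefix $x_k$ has index at least $k$, and the enabled indices form an initial
interval. For the same reason, $a=\flat$ has probability at least $1-\rho$. The initial
state is $(0,\epsilon)$.

The trace from the initial state is almost surely in $\flat U_ru_i\sharp^\omega$, so it
is in $L_K$ iff $i=1$. The trace from any state labeled $\flat$ is in
$\flat U_ru_i\sharp^\omega$, and the trace from any state labeled $a\in\Delta$ is in
$a\flat U_ru_i\sharp^\omega$, in both cases with probability at least $1-(rN+1)\rho$.

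To obtain $\M_i$, we let each non-absorbing state jump, with a small probability, to a
uniformly chosen state. Before this change, absorption is almost sure from each of the
finitely many states. So, we can choose a positive rational jump probability such
that, from every state, a jump ever occurs with probability at most $\rho$. Then
$\mu_{\M_1}(L_K)\ge1-\rho$ and $\mu_{\M_2}(L_K)\le\rho$.

\emph{Indistinguishability.}
The two chains have the same states and labels. Let $\Phi\in\Gamma$, and let $s$ be a
non-absorbing state with label $a$. By the above, $\mu_s(\Phi)$ is within $(rN+2)\rho$
of a bit that depends only on $\Phi$ and $a$, but not on $s$ or $i$. Furthermore, the
trace from $s$ is almost surely of the form $aw\sharp^\omega$, where $w$ is a word over
the labels of the non-absorbing states, and due to the jumps each such trace has
positive probability. So, whether $\mu_s(\Phi)=0$ and whether $\mu_s(\Phi)=1$ also
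depends only on $\Phi$ and $a$.

Choose $\rho$ such that $(rN+2)\rho$ is less than $\alpha$, $1-\beta$, and
$\min(\lambda,1-\lambda)$ for all thresholds $\lambda\notin\{0,1\}$ of $\phi$. Then the
outcome of comparing $\mu_s(\Phi)$ with a threshold of $\phi$ depends only on the label
of $s$, in the same way in both chains. This is trivially true for the absorbing
state, too. By induction, each state subformula of $\phi$ is equivalent on both chains
to one and the same propositional formula. Indeed, replacing the arguments of a
modality by the chosen propositional formulas yields a member of $\Gamma$. Hence,
$\M_1$ and $\M_2$ agree on $\phi$, which therefore does not
$(\alpha,\beta)$-separate $L_K$.
\end{proof}

As an application, let $\F_k$ be the set of all LTL formulas in which $\Next$ is nested
at most $k$ deep. In PCTL$[\F_k]$, this count restarts at every probabilistic
operator, and there is no restriction on until.

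\begin{corollary}\label{cor:base}
Let $|AP|\ge2$, and let $a$, $\flat$, and $\sharp$ be distinct letters. The LTL property
$\Sigma^*\flat a^{k+1}\sharp\Sigma^\omega$ is invisible to PCTL$[\F_k]$ over finite DTMCs.
Consequently, for every extension of PCTL or rPCTL by finitely many LTL modalities,
some LTL property is invisible over finite DTMCs.
\end{corollary}

\begin{proof}
A formula of next-depth at most $k$ has the same truth value on all words
$a^j\sharp^\omega$ with $j\ge k+1$. This well-known stuttering fact~\cite{ks} follows by
induction over the formula, since an until formula has the same value at two adjacent
positions if both its arguments do. So, Theorem~\ref{thm:transfer} applies to
$\Delta=\{a\}$ and $K=\{a^{k+1}\}$. Any finite set of modalities, together with those
in~\eqref{eq:robust}, is contained in some $\F_k$.
\end{proof}

Note that PCTL expresses that the property in Corollary~\ref{cor:base} has
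\emph{positive} probability, by nesting $\mathcal{P}_{>0}$ once per letter of the
pattern. It is only the size of this probability that is out of reach.

\section{Related Work}

Linear and branching time have mostly been compared with respect to exact equivalence
and in the non-probabilistic setting. Clarke and Draghicescu~\cite{cd} studied which
CTL$^*$ formulas are expressible in LTL and in CTL. Maidl~\cite{maidl} and
Boja\'nczyk~\cite{bojanczyk} characterized the common fragment of LTL and universal
CTL, and Benerecetti et al.~\cite{benerecetti} recently decided the common fragment of
LTL and CTL with past. Automata whose only cycles are self-loops, and untils with
mutually exclusive arguments, already play a central role in Maidl's work. The
deterministic automata of this shape go back to the study of $\mathcal{R}$-trivial
monoids~\cite{bf}. The two exits of our loops realize the two sides of the defining
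identity $(xy)^\omega x=(xy)^\omega$ of these monoids, where $\omega$ denotes the
idempotent power. Rabinovich and Maoz~\cite{rm} showed that CTL$^*$ has no finite base
of modalities. Corollary~\ref{cor:base} is a probabilistic counterpart that also rules
out approximation.

On finite DTMCs, PCTL and PCTL$^*$ distinguish the same pairs of states, namely the
non-bisimilar ones~\cite{pctlstar,bk}. This does not conflict with invisibility, since
the distinguishing formula may depend on the transition probabilities. Baier and
Katoen~\cite{bk} discuss the exact expressibility of persistence and repeated
reachability in PCTL. Probabilistic logics that combine thresholds with fixed points
were studied by Castro et al.~\cite{castro} and Liu et al.~\cite{liu}. Our invisibility
results cover fixed points over sets of states, but not real-valued ones.

Approximation has been studied as a way of comparing models. Desharnais et
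al.~\cite{dgjp} use real-valued formulas with an expectation operator to define
behavioural metrics, and our operator $X$ follows this view. Bartoletti et
al.~\cite{bartoletti} relate approximate bisimulations to PCTL with relaxed thresholds.
Daca et al.~\cite{daca} ask which linear-time distances between Markov chains can be
estimated from simulations. We are not aware of earlier work that determines which
probabilities can be approximated by PCTL formulas uniformly over all chains.

\section{Conclusion}

Over countable Markov chains, PCTL measures the probabilities of the ordered properties
to any precision, and cannot tell high from low probability for any other Borel
property. The robust semantics does not move this line, and neither do step bounds or
fixed points over sets of states. Over finite chains, PCTL and rPCTL obey the same
zero-one law for $\omega$-regular properties. Finitely many further LTL modalities
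never suffice to cover all of LTL.

Three questions remain. First, we have not shown that (C3) is decidable, which would
make Theorem~\ref{thm:finite} effective for all $\omega$-regular properties. Second, our
counterexamples use small transition probabilities, and we do not know which properties
are approximable when these are bounded from below. Third, it would be interesting to
know which of the logics PCTL$[\F]$ obey a zero-one law of their own.

\end{document}
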